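# Gaussian Variational Posteriors Lose Compositional Uncertainty in Deep Gaussian Processes on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When functions composed along a directed acyclic graph (DAG) are only partially observed, many latent configurations explain the same measurements. Structured variational posteriors for deep Gaussian processes correlate the inducing variables of different nodes in order to keep this compositional uncertainty. We ask how much of it survives as the observation noise $\sigma$ tends to zero on a fixed dataset. We answer this for every DAG and observation pattern, for a kernel class containing squared-exponential product fusion and multi-fidelity fusion. The best evidence lower bound falls short of the log evidence by $\gamma\log(1/\sigma)+O(1)$, where $\gamma$ is given by explicit linear programmes. The coefficient is the same for mean-field, structured and full-covariance Gaussian posteriors, so correlations between nodes recover only a bounded number of nats. Every near-optimal Gaussian posterior collapses the unobserved ancestors of the data at a polynomial rate, although their exact posterior variances stay bounded away from zero. For standard deep Gaussian processes we obtain $\gamma$ in closed form at every depth and width, and for scalar chains we find exact collapse exponents. Finally, we show that a kernel invariance can make structure pay, and that moving the inducing locations with the parents keeps the gap bounded on input-connected DAGs.

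## 1 Introduction

Simulator hierarchies and signalling networks are naturally modelled by placing a Gaussian process (GP) prior at each node of a DAG. The resulting DAG-DGPs of Perlino et al. [1] extend deep Gaussian processes (DGPs) [2] to several parents and to observations at arbitrary nodes. Their unobserved nodes are not identified, even by exact measurements, because a child can absorb a change in its parents. The posterior spread that remains is called *compositional uncertainty* [4].

Ustyuzhaninov et al. [4] argued by linearisation that mean-field inference [3] loses this uncertainty on noiseless data. One of their two remedies is a jointly Gaussian posterior over the inducing variables of all layers, which was also developed in [5]. The structured family DAG-SVI of [1] carries this remedy to DAGs. It couples co-parents through the moralised graph, and in a low-noise collider experiment it retains uncertainty that its mean-field counterpart, DAG-VI, loses. This suggests a question: *as the measurements become exact, how much compositional uncertainty and how much evidence does the Gaussian structure recover, and how does this depend on the graph?*

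The comparisons of these families in [1, 4, 5, 6] are empirical or concern which dependencies a family can express. The exact posterior has been observed to be non-Gaussian [7], but we know of no result quantifying what this costs. Gaps in the evidence lower bound (ELBO) have been quantified for single-layer GPs [8], and logarithmic coefficients are known for several parametric singular models [9, 10, 11]. Our question also differs from prior collapse with depth [12, 13] and from collapse of the variational posterior onto the prior during training [14].

Our contributions are as follows.

- **The exact gap on every DAG.** We determine the best Gaussian ELBO up to an additive constant, allowing arbitrarily many inducing points. Mean-field attains it with a bounded number of them (Theorem 1).
- **Effect of the graph and of intermediate observations.** The gap is bounded exactly for nested designs. We compute it for colliders and for standard DGPs (Corollary 1).
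- **Collapse under every Gaussian family.** We prove the mean-field collapse anticipated in [4] and show that the jointly Gaussian remedy also collapses. In a scalar chain, the collapse exponent halves with each layer above the output (Theorem 2).
- **Two ways out.** The collider kernel used in [1] has an invariance that gives DAG-SVI an unbounded advantage. On input-connected DAGs, propagated inducing locations [4, 6] have a bounded gap (Propositions 1 and 2).

## 2 Variational Inference for DAG-DGPs: from Mean-Field to Full Covariance

**Setup.** Number the non-root nodes $1,\dots,J$ in topological order, and let $\mathrm{La}(w)$ be the set of non-root parents of $w$. In case $i\in[n]$, node $w$ receives the input $u_w^{(i)}=(x_w^{(i)},z_w^{(i)})$. Here $x_w^{(i)}$ collects the deterministic values of its root parents and $z_w^{(i)}=(F_p^{(i)})_{p\in\mathrm{La}(w)}$. The prior is
$$F_w^{(i)}=f_w(u_w^{(i)}),\qquad f_w\sim\mathrm{GP}(0,K_w)\ \text{independently}.$$
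Nodes are scalar. A vector node with kernel $kI_d$ is treated as $d$ scalar nodes.

For $(w,i)$ in a non-empty set $\mathcal O$ we observe $y_w^{(i)}$, with likelihood $\mathcal N(y_w^{(i)};F_w^{(i)},\sigma^2)$. The graph, kernels and data are fixed, while $\sigma\to0$. We write
$$T:=\log(1/\sigma).$$

**Observations.** Cases $i,i'$ are *twins at $w$* if they agree on every root ancestor of $w$, in which case $F_w^{(i)}=F_w^{(i')}$. Each case is its own twin. Let $\mathcal A$ be the set of pairs $(w,i)$ such that $w$ or one of its descendants is observed in case $i$.

A pair $(w,i)\in\mathcal A$ is *hidden* if no twin of $i$ at $w$ is observed at $w$. A *hidden value* is a hidden pair counted up to twins. The design is *nested* if there are no hidden pairs, as is often assumed in multi-fidelity emulation [15, 16].

**Assumption 1.** Two different cases observed at the same node are not twins at that node, and their observed values differ.

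**Fusion kernels.** We require smoothness and a component through which all inputs of a node interact.

**Assumption 2.** Each $K_w$ is $C^\infty$ and satisfies the following.

1. For each case $i$ and multi-index $j\ne0$, the prior variance of $\partial_z^jf_w(x_w^{(i)},z)$ is bounded in $z$.
2. For some $\tau,\lambda>0$, the kernel $K_w(u,u')-\tau^2e^{-|u-u'|^2/2\lambda^2}$ is positive semidefinite.

Comparing spectral densities shows that this covers product fusion of squared-exponential or rational-quadratic kernels with arbitrary lengthscales. It also covers the multi-fidelity kernel of [15], which has such a product as a summand. The kernels of both real-data applications in [1] are therefore included.

**Variational families.** Choose finitely many distinct inducing locations $Z_w$ at each node, and put $U_w=f_w(Z_w)$. A *Gaussian posterior* $q$ gives $(U_1,\dots,U_J)$ a non-degenerate Gaussian law and keeps the prior conditionals of the $f_w$ given the $U_w$. It is *mean-field* (DAG-VI) if the $U_w$ are independent. DAG-SVI lies between the mean-field and full-covariance families. With $\mathcal L(q)$ the ELBO and $p_\sigma(y)$ the evidence, the Kullback–Leibler (KL) divergence from $q$ to the exact posterior is
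$$\mathrm{Gap}(q):=\log p_\sigma(y)-\mathcal L(q).$$

## 3 On the Evidence Gap and the Collapse of Gaussian Posteriors

### 3.1 Structure recovers only a bounded part of the gap

Suppose that $F_w$ must be held within $\sigma^{a_w}$ of a target while each parent $p$ fluctuates on the scale $\sigma^{a_p}$. The Taylor coefficient of $f_w$ with multi-index $j$ must then be fixed to accuracy $\sigma^{a_w-\sum_pj_pa_p}$. This costs $(a_w-\sum_pj_pa_p)_+T$ nats. Cases that reach a node at the same input can share the cost.

To formalise this, call an array $\xi=(\xi_w^{(i)})_{(w,i)\in\mathcal A}$ a *consistent state* if it equals $y$ on $\mathcal O$ and, at every node, cases with equal inputs have equal values. Let $\pi_w(\xi)$ be the partition of $\{i:(w,i)\in\mathcal A\}$ into blocks of equal inputs. For $a\in\mathbb R^{\mathcal A}$, define
$$\Phi_\xi(a):=\sum_{w}\ \sum_{B\in\pi_w(\xi)}\ \sum_{j\in\mathbb N_0^{\mathrm{La}(w)}}\ \max_{i\in B}\Big(a_w^{(i)}-\sum_{p\in\mathrm{La}(w)}j_pa_p^{(i)}\Big)_+ .$$
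A node whose parents are all roots has the single multi-index $j=0$. Set
$$\kappa:=\min\big\{\Phi_\xi(a):\ \xi\text{ consistent},\ a\in[0,1]^{\mathcal A},\ a=1\text{ on }\mathcal O\big\},\qquad\gamma:=\kappa-|\mathcal O|.\tag{1}$$
Only finitely many partitions and multi-indices matter (Lemma 4). Thus $\kappa$ is the least of the values of finitely many linear programmes, and it is rational.

**Theorem 1 (All Gaussian families have the same gap).** *Under Assumptions 1 and 2, $\log p_\sigma(y)=O(1)$. Moreover, there is an $M_0$, independent of $\sigma$, with the following property. If a family $\mathcal Q$ of Gaussian posteriors contains all mean-field posteriors with at most $M_0$ inducing points per node, then*
$$\inf_{q\in\mathcal Q}\mathrm{Gap}(q)=\gamma\log(1/\sigma)+O(1).$$

Once mean-field has $M_0$ inducing points per node, neither a denser precision matrix nor further inducing points improve the optimal ELBO by more than a constant.

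The obstruction is that the conditional covariance of a Gaussian vector does not depend on the conditioning values. Correlations let the mean of a child follow its parents. They cannot move the region in which the child is certain, so that region must cover the places where its parents are likely to fall. Appendix B bounds the cost of such a region by a Vandermonde determinant, and then builds a mean-field posterior with matching cost.

### 3.2 Effect of the DAG topology and of intermediate observations

**Corollary 1 (Explicit coefficients).**

1. *$\gamma=0$ if and only if the design is nested.*
2. *If every hidden pair lies at a node whose parents are all roots, then $\gamma$ is the number of hidden values.*
3. *Consider a standard DGP with $L-1\ge1$ hidden layers of width $d$, followed by a scalar output. Suppose that only the output is observed, in $n$ cases. Then*
$$\frac{\gamma}{n}=\begin{cases}dL/2,&L\le d+1,\\[2pt] d(d+3)/2-d\,2^{\,d+1-L},&L\ge d+1.\end{cases}$$

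For the heavy-ion DAG of [1, 15], $\gamma$ counts the low-fidelity runs missing at the high-fidelity inputs. For a product-fusion collider with two unobserved parents, observed on an $n_1\times n_2$ grid, $\gamma=n_1+n_2$.

In a standard DGP the gap grows linearly until the number of hidden layers reaches the width, and then saturates. A scalar chain has $\gamma=n(2-2^{2-L})$. This affects model selection. Bayes factors between depths stay bounded as $\sigma\to0$, whereas the optimised ELBO prefers the shallower model by a diverging margin.

### 3.3 Gaussian posteriors collapse the hidden nodes

**Theorem 2 (Loss of compositional uncertainty).** *Under Assumptions 1 and 2, the following hold for all sufficiently small $\sigma$.*

1. *The exact posterior variance of every hidden $F_w^{(i)}$ is at least a positive constant.*
2. *For every $D$ there is $c>0$ such that every Gaussian posterior with $\mathrm{Gap}(q)\le D\log(1/\sigma)$ satisfies*
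$$\mathrm{sd}_q(F_w^{(i)})\le\sigma^c\qquad\text{for all }(w,i)\in\mathcal A.$$
3. *Consider a scalar chain $x\to1\to\dots\to L$, observed in every case at $L$ and nowhere else. For every $D$ there is $C$ such that every Gaussian posterior whose ELBO is within $D$ of the Gaussian optimum satisfies*
$$C^{-1}\sigma^{2^{\ell-L}}\le\mathrm{sd}_q(F_\ell^{(i)})\le C\sigma^{2^{\ell-L}},\qquad 2\le\ell\le L,\quad i\in[n].$$

Part 2 does not require accurate optimisation. A Gaussian posterior can keep a non-vanishing variance at a hidden pair only if its gap exceeds the optimal gap by an unbounded factor.

In part 3, the standard deviations read $\sigma,\sigma^{1/2},\sigma^{1/4},\dots$ from the output backwards, with or without correlations between layers. The first layer is excluded because its optimal exponent in (1) is not unique.

## 4 Explaining Away, Kernel Invariance and Moving Inducing Locations

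The latent-collider experiment of [1] uses a squared-exponential kernel on the *sum* of the two parents. This kernel violates Assumption 2(2), since the child cannot see the difference of its parents. The single-case version shows that this changes the outcome.

**Proposition 1 (An invariance makes structure pay).** *Consider the collider $x_1\to1\to3\leftarrow2\leftarrow x_2$ with one case, observed only at node 3. Let the parents have squared-exponential kernels, and let $K_3$ be a squared-exponential kernel in $z_1+z_2$. Optimising also over the inducing locations, the smallest gap is*
$$T+O(1)\ \text{ for DAG-SVI},\qquad \tfrac32T+O(1)\ \text{ for DAG-VI}.$$
*DAG-SVI attains its rate with $\mathrm{Var}_q(F_1-F_2)=1$.*

With product fusion on the same graph, both gaps are $2T+O(1)$ and both parents collapse. In this example, the low-noise advantage of DAG-SVI therefore comes from the invariance of the kernel.

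The second remedy of [4], developed further in [6], uses propagated latent values as inducing locations. This leaves the Gaussian class. Let $q^\star$ draw the $f_w$ in topological order, each from its GP regression posterior given the observations at $w$ and their realised inputs. This is the DAG analogue of a member of the global inducing point family of [6].

**Proposition 2 (Moving inducing locations give a bounded gap).** *Under Assumptions 1 and 2, suppose that the cases observed at each node $w$ have distinct root inputs $x_w^{(i)}$. Then $\mathrm{Gap}(q^\star)=O(1)$.*

The hypothesis holds for input-connected DAGs and whenever $n=1$. The law $q^\star$ passes no information from children to parents, so it represents no explaining away. On non-nested designs it nevertheless beats every Gaussian posterior by a diverging margin.

## 5 Discussion

### 5.1 Consequences for Existing Inference Schemes

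**DGP models.** Theorems 1 and 2 apply to the mean-field scheme of [3], the block-tridiagonal scheme of [4, Sec. 4.1] and the fully coupled scheme of [5], all with zero prior means. They agree qualitatively with the two-layer experiment in [4, Table 1]. There the hidden variance is about $2\times10^{-6}$ for mean-field, $4\times10^{-5}$ for the jointly Gaussian family, and $2\times10^{-3}$ for propagated inducing locations.

**DAG models.** The authors of [1] leave open when mean-field suffices, chiefly with prediction in mind. For the low-noise ELBO under our assumptions, mean-field is always within a constant of any Gaussian family. It is within a constant of exact inference precisely when the design is nested.

### 5.2 Open Challenges and Future Directions

Our constants depend on the dataset and may grow quickly with $n$, so structure can still help substantially at practical noise levels. We have not treated growing designs, learned hyperparameters or prediction at new inputs. Purely additive fusion and Matérn kernels fall outside Assumption 2. Proposition 1 suggests classifying the kernels for which structure changes the leading coefficient.

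## References

[1] F. L. Perlino, O. Hamelijnck, A. M. Johansen, T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645, 2026.

[2] A. Damianou, N. Lawrence. Deep Gaussian processes. AISTATS, 2013.

[3] H. Salimbeni, M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. NeurIPS, 2017.

[4] I. Ustyuzhaninov, I. Kazlauskaite, M. Kaiser, E. Bodin, N. Campbell, C. H. Ek. Compositional uncertainty in deep Gaussian processes. UAI, 2020.

[5] J. Lindinger, D. Reeb, C. Lippert, B. Rakitsch. Beyond the mean-field: structured deep Gaussian processes improve the predictive uncertainties. NeurIPS, 2020.

[6] S. Ober, L. Aitchison. Global inducing point variational posteriors for Bayesian neural networks and deep Gaussian processes. ICML, 2021.

[7] M. Havasi, J. M. Hernández-Lobato, J. J. Murillo-Fuentes. Inference in deep Gaussian processes using stochastic gradient Hamiltonian Monte Carlo. NeurIPS, 2018.

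[8] D. Burt, C. Rasmussen, M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. JMLR, 2020.

[9] S. Nakajima, S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. Neural Computation, 2007.

[10] A. Bhattacharya, D. Pati, S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

[11] S. Wei, E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

[12] M. Dunlop, M. Girolami, A. Stuart, A. Teckentrup. How deep are deep Gaussian processes? JMLR, 2018.

[13] M. Kozdoba, S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

[14] F. J. Sáez-Maldonado, J. Maroñas, D. Hernández-Lobato. An analysis of posterior collapse, parameterization and initialization in variational deep Gaussian processes. arXiv:2606.25882, 2026.

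[15] Y. Ji, S. Mak, D. Soeder, J.-F. Paquet, S. Bass. A graphical multi-fidelity Gaussian process model, with application to emulation of heavy-ion collisions. Technometrics, 2024.

[16] L. Le Gratiet, J. Garnier. Recursive co-kriging model for design of computer experiments with multiple levels of fidelity. Int. J. Uncertainty Quantification, 2014.

[17] N. Aronszajn. Theory of reproducing kernels. Trans. AMS, 1950.

[18] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl., 2021.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[20] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

## Appendix A. Standing notation and preliminary bounds

Constants $C,c>0$ may change from line to line. They depend on the graph, kernels, data and displayed subscripts, and in Appendix C also on $D$. They never depend on $\sigma$, on $q$ or on the number of inducing points. We take $\sigma$ small. Unless stated otherwise, $\mathbb P$, $\mathbb E$ and the $L^k$ norm $\|\cdot\|_k$ refer to $q$. An *input* of $w$ is a point $u=(x,z)$ with $x\in\{x_w^{(i)}:i\in[n]\}$.

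### A.1 Gaussian posteriors as laws on functions

Put $V_w=K_w(Z_w,Z_w)^{-1/2}U_w$ and $\phi_w(u)=K_w(Z_w,Z_w)^{-1/2}K_w(Z_w,u)$. Under $q$,
$$f_w(u)=\phi_w(u)^\top V_w+r_w(u),\qquad V\sim\mathcal N(\mathbf m,\Sigma).$$
The $r_w$ are centred GPs with kernels $K_w(u,u')-\phi_w(u)^\top\phi_w(u')$, independent of each other and of $V$. We use their smooth versions. The prior corresponds to $\mathbf m=0$ and $\Sigma=I$.

Let $H(S)=\mathrm{KL}(\mathcal N(0,S)\,\|\,\mathcal N(0,I))$. Then $\mathcal L(q)=|\mathcal O|T-\frac12|\mathcal O|\log2\pi-\Psi(q)$, where
$$\Psi(q):=\frac1{2\sigma^2}\sum_{\mathcal O}\|F_w^{(i)}-y_w^{(i)}\|_2^2+\frac12|\mathbf m|^2+H(\Sigma).$$
We measure the size of $q$ by
$$R_0^2:=4+|\mathbf m|^2+\sum_w\|\Sigma_{ww}\|_{\rm op},\qquad R^2:=R_0^2+\sigma^{-2}\sum_{\mathcal O}\|F_w^{(i)}-y_w^{(i)}\|_2^2 .$$
Since $R\ge2$, constants can be absorbed into powers of $R$.

Let $S_w$ be the conditional covariance of $V_w$ given $(V_v)_{v<w}$. It is deterministic. Obtain $S_w^-$ from $S_w$ by replacing each eigenvalue above 1 by 1, and define
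$$H_w:=H(S_w^-),\qquad s_w(u)^2:=\phi_w(u)^\top S_w^-\phi_w(u)+\mathrm{Var}\,r_w(u),\qquad s_w^{(i)}:=s_w(u_w^{(i)}).$$
Then $0<s_w(u)^2\le K_w(u,u)$.

Let $\mathscr F_{<w}$ be generated by $(V_v,r_v)_{v<w}$. Given $\mathscr F_{<w}$, the variable $s_w^{(i)}$ is known, and $F_w^{(i)}$ is Gaussian with standard deviation at least $s_w^{(i)}$. In particular,
$$\|s_w^{(i)}\|_2\le\mathrm{sd}(F_w^{(i)}).\tag{2}$$

**Lemma 1 (Nodewise costs).** *We have*
$$\Psi(q)\ge\sum_wH_w+R^2/4-C.\tag{3}$$
*For distinct inputs $\mathbf u=(u_1,\dots,u_M)$ with Gram matrix $K_w(\mathbf u)$,*
$$H_w\ge\frac12\log\det K_w(\mathbf u)-\sum_{k=1}^M\log s_w(u_k)-\frac M2.\tag{4}$$
*In particular, $H_w\ge\log(1/s_w(u))-C$ for every input $u$.*

*Proof.* Since $\det\Sigma=\prod_w\det S_w$,
$$H(\Sigma)=\sum_w\big[H(S_w)+\tfrac12\mathrm{tr}(\Sigma_{ww}-S_w)\big].$$
The inequality $t-1-\log t\ge t/2-1$ gives $H(S_w)\ge H_w+\frac14\|S_w\|_{\rm op}-\frac12$. As $\Sigma_{ww}\succeq S_w$, each bracket is at least $H_w+\frac14\|\Sigma_{ww}\|_{\rm op}-\frac12$. This proves (3).

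The random map $v\mapsto(\phi_w(u_k)^\top v+r_w(u_k))_k$ sends $\mathcal N(0,I)$ to $\mathcal N(0,K_w(\mathbf u))$. It sends $\mathcal N(0,S_w^-)$ to some $\mathcal N(0,\tilde K)$ with $\tilde K_{kk}=s_w(u_k)^2$. Data processing gives
$$H_w\ge\tfrac12\big(\log\det K_w(\mathbf u)-\log\det\tilde K-M\big),$$
and Hadamard's inequality gives (4). The last claim follows from $K_w(u,u)\ge\tau^2$. ∎

### A.2 Test functions and moments

Fix $\rho_0\ge2$ exceeding twice every lengthscale $\lambda$ in Assumption 2.

**Lemma 2 (Test functions).** *Let $P$ be a polynomial of degree at most $m$ with coefficients bounded by $b$. For $\rho\ge\rho_0$ and any $u_0$, the function $g(u)=P(u-u_0)e^{-|u-u_0|^2/\rho^2}$ has norm at most $b\rho^{C_m}$ in the reproducing kernel Hilbert space (RKHS) of $K_w$.*

*Proof.* If $K-K'$ is positive semidefinite, then $\|g\|_K\le\|g\|_{K'}$ [17]. Hence
$$\|g\|_{K_w}^2\le C\int|\hat g(\omega)|^2e^{\lambda^2|\omega|^2/2}\,d\omega.$$
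Here $|\hat g(\omega)|\le b\rho^{C_m}(1+\rho|\omega|)^me^{-\rho^2|\omega|^2/4}$. Since $\rho\ge2\lambda$, the claim follows by integration. ∎

Write $[f]_m$ for the supremum of $|\partial_z^jf_w(x,z)|/(1+|z|)^2$ over all nodes, inputs and $|j|\le m$.

**Lemma 3 (Moments).** *For all $m$ and $k$, $\|[f]_m\|_k\le C_{m,k}R_0$ and $\|F_w^{(i)}\|_k\le C_kR_0^C$.*

*Proof.* The variable $\partial_z^jf_w(u)$ is Gaussian. Its second moment is at most
$$R_0^2\big(|\partial_z^j\phi_w(u)|^2+\mathrm{Var}\,\partial_z^jr_w(u)\big).$$
The bracket is its prior variance. By Assumption 2(1), integrated once when $j=0$, this is at most $C_j(1+|z|)^2$.

Sobolev's inequality bounds a supremum over a unit cube by the $L^1$ norms of finitely many derivatives on that cube. On the cube centred at a lattice point $z_0$, the supremum of $|\partial_z^jf_w|$ therefore has $L^k$ norm at most $C_{j,k}R_0(1+|z_0|)$. Divide by $(1+|z_0|)^2$ and sum the $k$-th powers over the lattice. The sum converges for large $k$, which suffices.

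Finally, induction along the DAG bounds each $|F_w^{(i)}|$ by a fixed polynomial in $[f]_0$. ∎

### A.3 Truncating the programme

Let $\Phi_\xi^N$ be $\Phi_\xi$ with the sum restricted to $|j|\le N$.

**Lemma 4.** *There is an integer $N$ such that $\Phi^N_\xi(a)\ge\kappa$ whenever $\xi$ is consistent, $a\ge0$, and $a\ge1$ on $\mathcal O$. Moreover, the minimum in (1) is attained at some $(\xi,a)$ with $a\ge1/N$.*

*Proof.* Replacing $a$ by $\min(a,1)$ increases no term, so we may assume that $a$ is feasible in (1). Set
$$\delta_0=1,\qquad m_k=\lceil2|\mathcal A|/\delta_k\rceil,\qquad\delta_{k+1}=\delta_k/(2m_k),\qquad N=\lceil1/\delta_J\rceil.$$
There are finitely many partitions, so $\Phi_\xi^N(a)$ has a minimiser $(\xi,a)$. Comparison with $a\equiv1$ shows that its value is at most $|\mathcal A|$.

Suppose that $a_w^{(i)}\ge\delta_k$ and $a_p^{(i)}<\delta_{k+1}$ for some $p\in\mathrm{La}(w)$ and $k<J$. Let $e_p$ be the unit multi-index of $p$. The terms $j=0,e_p,\dots,m_ke_p$ are then each at least $\delta_k/2$, and their sum exceeds $|\mathcal A|$. This is impossible.

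Induction from the observed pairs therefore gives $a\ge\delta_J\ge1/N$. All terms with $|j|>N$ vanish, so $\Phi_\xi(a)=\Phi_\xi^N(a)$. Since $\Phi^N\le\Phi$ everywhere, the two minima agree. ∎

### A.4 The exact posterior

We prove that $\log p_\sigma(y)=O(1)$, together with Theorem 2(1).

*Upper bound on the evidence.* Take at most $n$ inputs $\mathbf u$ of $w$. Let $\delta$ be the smaller of 1 and their minimal pairwise distance. We claim that
$$K_w(\mathbf u)\succeq c\,\delta^{2n}I.\tag{5}$$
For $\delta>0$, the function
$$g_k(u)=e^{-|u-u_k|^2/\rho_0^2}\prod_{l\ne k}\Big(1+\frac{\langle u-u_k,u_k-u_l\rangle}{|u_k-u_l|^2}\Big)$$
equals 1 at $u_k$ and 0 at the other points. By Lemma 2 its norm is at most $C\delta^{-n}$. Hence, for any vector $v$,
$$|v_k|=\Big|\sum_lv_lg_k(u_l)\Big|\le C\delta^{-n}\big(v^\top K_w(\mathbf u)v\big)^{1/2},$$
which gives (5).

Let $y_w$ collect the observations at $w$, and put $t=\max(\delta,\sigma)$. By (5),
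$$\mathcal N\big(y_w;0,K_w(\mathbf u)+\sigma^2I\big)\le Ct^{-n^2}\exp\big(-\tfrac12y_w^\top(K_w(\mathbf u)+\sigma^2I)^{-1}y_w\big).$$
If $t$ is small, the two closest inputs share their root coordinates. By Assumption 2(1), the difference of the corresponding noisy outputs then has prior variance at most $Ct^2$. The two observed values differ, so Cauchy–Schwarz shows that the quadratic form is at least $c/t^2$.

The density is thus bounded uniformly in $\mathbf u$ and $\sigma$. Integrating out $f_J,\dots,f_1$ in turn gives $p_\sigma(y)\le C$.

*Lower bounds.* List the latent values, with one coordinate for each node and twin class. Consider the open set on which coordinates at the same node are distinct. On this set, non-twins have distinct inputs at every node. By (5), the prior has a continuous positive density there.

By Assumption 1, this set contains a point $\xi^\circ$ that equals $y$ on $\mathcal O$. Its restriction to $\mathcal A$ is a consistent state. The prior density is at least $c$ on a cube around $\xi^\circ$, so $p_\sigma(y)\ge c$.

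Since also $p_\sigma(y)\le C$, the posterior density of each unobserved coordinate is at least $c$ on a fixed interval. This proves Theorem 2(1). It also gives
$$\mathrm{Gap}(q)=\Psi(q)-|\mathcal O|T+O(1).\tag{6}$$

## Appendix B. The evidence gap

We first bound the cost of making $s_w$ small on a set where no monic polynomial is uniformly small. We then show that the parents of $w$ produce such sets, and finish with the mean-field construction.

Order multi-indices lexicographically by $\prec$, with later nodes more significant. A polynomial has *leading term* $z^j$ if it equals $z^j$ plus a linear combination of monomials $z^{j'}$ with $j'\prec j$.

### B.1 A determinant bound

The link between kernel and Vandermonde determinants is familiar from flat limits [18]. The greedy choice of points below is that of Leja sequences.

**Lemma 5.** *Fix $w$, an integer $m$ and $\rho\ge\rho_0$. Let $E_1,\dots,E_b$, with $b\le n$, be sets of inputs in $\{|u|\le\rho\}$ at mutual distance at least $1/\rho$. For each $t\le b$, let $\mathcal I_t$ be a set of multi-indices of degree at most $m$, and let $(h_{t,j})_{j\in\mathcal I_t}$ be real numbers.*

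*Suppose that for every $j\in\mathcal I_t$ and every polynomial $P$ with monomials in $\mathcal I_t$ and leading term $z^j$, some $u=(x,z)\in E_t$ satisfies $|P(z)|\ge e^{h_{t,j}}s_w(u)$. Then*
$$H_w\ge\sum_{t}\sum_{j\in\mathcal I_t}h_{t,j}-C_m\log\rho .$$

*Proof.* For each $t$, choose points $u_{t,j}=(x_{t,j},z_{t,j})\in E_t$ in increasing order of $j\in\mathcal I_t$. Adding the monomial $z^j$ and a point $z$ multiplies the current non-zero Vandermonde determinant by a polynomial in $z$ with leading term $z^j$. The hypothesis therefore lets us achieve
$$D_t:=\big|\det(z_{t,j}^{\,j'})_{j,j'\in\mathcal I_t}\big|\ge\prod_{j\in\mathcal I_t}e^{h_{t,j}}s_w(u_{t,j})>0.$$

Let $\mathbf u$ list all the chosen points. There are at most $C_m$ of them. Define
$$g_{t,j}(u)=z^je^{-|u|^2/\rho^2}\prod_{t'<t}\ \prod_{j'\in\mathcal I_{t'}}|u-u_{t',j'}|^2 .$$
The matrix $G=(g_{t,j}(u_{t',j'}))$ is block triangular. Its $t$-th diagonal block is the Vandermonde matrix above, with the entries for each point multiplied by a common factor of at least $\rho^{-C_m}$. Hence $|\det G|\ge\rho^{-C_m}\prod_tD_t$.

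The entries of $G$ are the RKHS inner products $\langle g_{t,j},K_w(u_{t',j'},\cdot)\rangle$. Cauchy–Schwarz for Gram determinants, Hadamard's inequality and Lemma 2 give
$$(\det G)^2\le\det K_w(\mathbf u)\prod_{t,j}\|g_{t,j}\|_{K_w}^2\le\rho^{C_m}\det K_w(\mathbf u).$$
Substituting these bounds into (4) proves the lemma. ∎

### B.2 Anti-concentration of the parents

**Lemma 6.** *Let $P$ have leading term $z^j$, let $\varepsilon>0$, and let $\beta_p>0$ for $p\in\mathrm{La}(w)$. Then*
$$\mathbb P\Big(|P(z_w^{(i)})|<\prod_p(\varepsilon\beta_p)^{j_p},\ \ s_p^{(i)}\ge\beta_p\text{ for all }p\in\mathrm{La}(w)\Big)\le|j|\,\varepsilon.$$

*Proof.* We use induction on the number of variables. The case of no variables is trivial.

Let $p$ be the latest parent. As a polynomial in $z_p$, $P$ has degree $j_p$. Its top coefficient $P_1$ is a polynomial in the earlier variables with leading term $z^j/z_p^{j_p}$.

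Condition on $\mathscr F_{<p}$, and suppose that $P_1\ne0$ and $s_p^{(i)}\ge\beta_p$. The Gaussian variable $F_p^{(i)}$ lies within $\varepsilon\beta_p$ of one of the $j_p$ complex roots with probability at most $j_p\varepsilon$. Otherwise $|P|\ge|P_1|(\varepsilon\beta_p)^{j_p}$. Apply the induction hypothesis to $P_1$ and add the two probabilities. ∎

### B.3 The lower bound in Theorem 1

We may assume that $\Psi(q)\le(\kappa+1)T$. Then $R^2\le CT$ by (3), so $R\sigma\to0$. We show that
$$\sum_wH_w\ge\kappa T-C\log R.\tag{7}$$
Together with (3), this gives
$$\Psi(q)\ge\kappa T+R^2/4-C\log R-C\ge\kappa T-C'.\tag{8}$$

**Step 1: localisation.** Let $\Delta\in(0,1]$ be a lower bound on the differences between observed values at a common node. By Lemma 3 and Markov's inequality, with probability at least $1/2$ we have $[f]_1\le CR$ and
$$|F_w^{(i)}-y_w^{(i)}|\le2R\sigma\le\Delta/8\qquad\text{on }\mathcal O.$$
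There is a deterministic $\rho=R^C\ge\rho_0$ such that, on this event, all $|F_w^{(i)}|$ and $|u_w^{(i)}|$ are at most $\rho$, and
$$|F_w^{(i)}-F_w^{(i')}|\le\rho\,|z_w^{(i)}-z_w^{(i')}|_\infty\qquad\text{whenever }x_w^{(i)}=x_w^{(i')}.\tag{9}$$

Set $t_w=\Delta(n\rho)^{w-J}/(2n)$. Cover $[-\rho,\rho]^{Jn}$ by at most $R^C$ cubes of side $t_1/4$. Intersecting the event above with the event that $F$ lies in a suitable cube gives an event $\Omega_0$ with $\mathbb P(\Omega_0)\ge R^{-C}$.

**Step 2: a consistent state.** Fix one realisation $F^*$ from $\Omega_0$. At node $w$, link cases $i$ and $i'$ when $|F_w^{*(i)}-F_w^{*(i')}|\le t_w$. The values in each connected component span at most $nt_w\le\Delta/2$. A component therefore contains at most one case observed at $w$.

Assign distinct values $\xi_w$ to the components, using the observed value where there is one.

If cases $i,i'$ have equal $\xi$-inputs at $w$, their root inputs agree and their latent inputs under $F^*$ differ by at most $nt_{w-1}$ in each coordinate. By (9), their values at $w$ differ by at most $\rho nt_{w-1}=t_w$, so they are linked. Thus $\xi$ is consistent.

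If their $\xi$-inputs differ, then either their root inputs differ, or $|F_p^{*(i)}-F_p^{*(i')}|>t_1$ for some $p\in\mathrm{La}(w)$. Since the cube has side $t_1/4$, the sets
$$E_B:=\{u_w^{(i)}(\omega):i\in B,\ \omega\in\Omega_0\},\qquad B\in\pi_w(\xi),$$
are at mutual distance at least $R^{-C}$.

**Step 3: exponents.** For $(w,i)\in\mathcal A$, let $\beta_w^{(i)}>0$ be a $2^{w-J-1}$-quantile of $s_w^{(i)}$ given $\Omega_0$. Define $a_w^{(i)}\in\mathbb R$ by $\beta_w^{(i)}=\sigma^{a_w^{(i)}}$. Consider the event
$$\Omega_{w,i}:=\Omega_0\cap\{s_w^{(i)}\le\beta_w^{(i)}\}\cap\bigcap_{p\in\mathrm{La}(w)}\{s_p^{(i)}\ge\beta_p^{(i)}\}.$$
Its probability given $\Omega_0$ is at least $2^{w-J-1}-\sum_{p=1}^{w-1}2^{p-J-1}=2^{-J}$.

On $\Omega_0$ we have $s_w^{(i)}\le R^C$, so $a\ge-C(\log R)/T$. For an observed pair, (2) gives
$$\tfrac12\mathbb P(\Omega_0)\,(\beta_w^{(i)})^2\le R^2\sigma^2,$$
so $a_w^{(i)}\ge1-C(\log R)/T$. With $N$ from Lemma 4, the function $\Phi_\xi^N$ is Lipschitz. That lemma therefore yields
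$$T\,\Phi_\xi^N(a)\ge\kappa T-C\log R.\tag{10}$$

**Step 4: the determinant bound.** Let $\varepsilon=2^{-J}\mathbb P(\Omega_0)/(2N)\ge R^{-C}$. For $B\in\pi_w(\xi)$, let $\mathcal I_B$ be the set of multi-indices whose terms in $\Phi_\xi^N(a)$ are positive.

Take $j\in\mathcal I_B$, a case $i\in B$ attaining the maximum in that term, and any $P$ with leading term $z^j$. Since $\mathbb P(\Omega_{w,i})\ge2N\varepsilon$, Lemma 6 provides an outcome in $\Omega_{w,i}$ at which
$$\frac{|P(z_w^{(i)})|}{s_w^{(i)}}\ge\varepsilon^N\exp\Big(T\Big(a_w^{(i)}-\sum_pj_pa_p^{(i)}\Big)\Big).$$
Apply Lemma 5 to the sets $E_B$, with $\rho$ enlarged to a suitable power of $R$, and sum over $w$. This gives $\sum_wH_w\ge T\Phi_\xi^N(a)-C\log R$. With (10), it proves (7). ∎

### B.4 A matching mean-field posterior

We make the mean of every node flat near its inputs. That a flat mean suppresses input noise was noted in [4, Sec. 3.2].

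Take $N$ and a minimiser $(\xi,a)$ from Lemma 4. For $B\in\pi_w(\xi)$, let $(x_B,z_B)$ be the common input and $\xi_B$ the common value. Let $b_{B,j}\in[0,1]$ be the corresponding term of $\Phi_\xi(a)$.

Place inducing locations at $(x_B,z_B+\sigma j)$ for $|j|\le N$. Their number does not depend on $\sigma$, and it defines $M_0$. For each block, these points form a principal lattice, on which interpolation by polynomials of degree at most $N$ is unique. Let $\theta_{B,j}$ be the coefficient of $(z-z_B)^j$ in the interpolant of $f_w(x_B,\cdot)$. Then $\theta$ is an invertible linear function of the inducing values.

Interpolation reproduces the Taylor polynomial of degree $N$, and the Taylor remainder on the lattice is at most $C\sigma^{N+1}[f]_{N+1}$. Rescaling the lattice gives
$$\big|\theta_{B,j}-\partial_z^jf_w(x_B,z_B)/j!\big|\le C\sigma^{N+1-|j|}[f]_{N+1}\le C\sigma[f]_{N+1}.\tag{11}$$

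By (11) and Lemma 3 applied to the prior, the prior covariance of $\theta$ converges to that of the Taylor coefficients. The limit is non-singular, because the RKHS functions of Lemma 2 realise arbitrary Taylor coefficients at finitely many points.

Under $q$, take all coefficients independent, with
$$\theta_{B,j}\sim\mathcal N\big(\xi_B\mathbf 1\{j=0\},\ \sigma^{2b_{B,j}}\big).$$
This posterior is mean-field and has $R_0\le C$. Its KL term is $T\sum b_{B,j}+O(1)=\kappa T+O(1)$.

We claim that for all $k$ and all $(w,i)\in\mathcal A$,
$$\|F_w^{(i)}-\xi_w^{(i)}\|_k\le C_k\sigma^{a_w^{(i)}}.\tag{12}$$
Argue in topological order. Let $i\in B$, and expand $f_w(x_B,\cdot)-\xi_B$ in powers of $\zeta=z_w^{(i)}-z_B$.

By (11), the coefficient of $\zeta^j$ has $L^k$ norm at most $C_k\sigma^{b_{B,j}}$ for every $k$. By definition, $b_{B,j}+\sum_pj_pa_p^{(i)}\ge a_w^{(i)}$. Hölder's inequality and the induction hypothesis therefore bound each term as in (12). The remainder is at most $C[f]_{N+1}(1+|\zeta|)^2|\zeta|^{N+1}$. Its $L^k$ norm is at most $C_k\sigma$, since $a\ge1/N$. This proves (12).

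As $a=1$ on $\mathcal O$, the data term of $\Psi(q)$ is bounded. Hence $\Psi(q)\le\kappa T+C$. With (6) and (8), this proves Theorem 1. ∎

### B.5 Proof of Corollary 1

Let $h$ be the number of hidden values. The state $\xi^\circ$ of Appendix A.4, with $a\equiv1$, gives $\kappa\le|\mathcal O|+h$. In any consistent state the observed pairs lie in different blocks, and their $j=0$ terms contribute $|\mathcal O|$. Thus $0\le\gamma\le h$. Induction also shows that twins have equal values in a consistent state.

*Part 1.* Suppose that $h>0$, and let $p$ be the first node with a hidden pair. In a consistent state, all latent inputs of $p$ are observed values. By Assumption 1, the blocks at $p$ are therefore the twin classes. At the minimiser of Lemma 4, a hidden block contributes a further term of at least $1/N$.

*Part 2.* A hidden pair $(p,i)$ has a child pair $(w,i)\in\mathcal A$. That pair is not hidden, because $w$ has a latent parent. Replacing $i$ by a twin, we may assume that $(w,i)\in\mathcal O$.

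The $j=0$ term for the block of $(p,i)$ is at least $a_p^{(i)}$. The $j=e_p$ term for the block of $(w,i)$ is at least $1-a_p^{(i)}$. Different hidden values use different terms, and none of these was counted in $|\mathcal O|$. Hence $\gamma\ge h$.

*Part 3.* Two cases that agreed on a whole layer would have equal outputs. All blocks are thus singletons, and the programme splits over cases. By convexity and symmetry, we may use one exponent per layer. A node with exponent $a$, whose $d$ parents have exponent $b$, costs
$$G_d(a,b)=\sum_{m\ge0}\binom{m+d-1}{d-1}(a-mb)_+.$$
The convex function $G_d(1,\cdot)$ has slopes $-d(d+2)$, $-d$ and $0$ on $(\frac13,\frac12)$, $(\frac12,1)$ and $(1,\infty)$ respectively. For $0\le t\le d(d+2)$, it follows that
$$\min_{b\ge0}\,[G_d(1,b)+tb]=1+\min\{t,(t+d)/2\},$$
with the minimum attained at $b=1$ or $b=\frac12$.

By homogeneity, the first $\ell$ hidden layers have minimal cost $d\,c_\ell a_\ell$ given the exponent $a_\ell$ of layer $\ell$, where
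$$c_1=1,\qquad c_{\ell+1}=1+\min\{c_\ell,(c_\ell+d)/2\}.$$
Hence $c_\ell=\ell$ for $\ell\le d$, and $c_\ell=d+2-2^{d+1-\ell}$ for $\ell\ge d$. At the output, $t=dc_{L-1}\in[d,d(d+2)]$. This gives $\gamma/n=d(c_{L-1}+1)/2$, which is the stated formula. ∎

## Appendix C. Collapse of the hidden nodes

### C.1 From small sets to small variance

The next lemma uses the Gaussian rotation argument of Maurey and Pisier [19].

**Lemma 7.** *For $F=F_w^{(i)}$ and any Borel set $W\subset\mathbb R$ of Lebesgue measure $|W|$,*
$$\mathrm{sd}(F)\le|W|+R^C\,\mathbb P(F\notin W)^{1/4}.$$

*Proof.* Let $f,f'$ be independent draws from $q$ of all the node functions, with mean $\mu$. Put
$$f^t=\mu+(f-\mu)\cos t+(f'-\mu)\sin t.$$
Each $f^t$ has law $q$, and $\partial_tf^t$ has the law of $f-\mu$.

Let $F(t)$ be computed from $f^t$. The chain rule bounds $|\dot F(t)|$ by a fixed polynomial in $[f^t]_1$ and $[\partial_tf^t]_0$. Hence $\|\dot F(t)\|_4\le R^C$ by Lemma 3.

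The path $F(t)$ visits every value between its endpoints, so
$$|F(\pi/2)-F(0)|\le|W|+\int_0^{\pi/2}|\dot F(t)|\,\mathbf 1\{F(t)\notin W\}\,dt.$$
The left side has $L^2$ norm $\sqrt2\,\mathrm{sd}(F)$. Minkowski's and Hölder's inequalities finish the proof. ∎

### C.2 Proof of Theorem 2(2)

By (3) and (6), $R^2\le CT$ and $H_w\le D'T$ for a constant $D'$. Observed pairs have standard deviation at most $R\sigma\le\sigma^{1/2}$. It remains to pass a polynomial bound from $(w,i)$ to $(p,i)$ for each $p\in\mathrm{La}(w)$.

Suppose that $\mathrm{sd}(F_w^{(i)})\le\sigma^{2\alpha}$ with $\alpha>0$. Choose an integer $M$ with $M\alpha\ge D'+2$. Put $\eta=1/(M^2+C_M)$, with $C_M$ from Lemma 5, and define the set of inputs
$$E=\{u:\ |u|\le\sigma^{-\eta},\ s_w(u)\le\sigma^\alpha\}.$$
By (2), Lemma 3 and Markov's inequality,
$$\mathbb P(u_w^{(i)}\notin E)\le\sigma^{2\alpha}+R^C\sigma^\eta.$$

Suppose that $E$ contained $M$ points whose $p$-coordinates are pairwise at least $\sigma^\eta$ apart. For a monic polynomial in $z_p$ of degree $k<M$, one of these coordinates is at distance at least $\sigma^\eta/2$ from every root. The polynomial has modulus at least $(\sigma^\eta/2)^k$ there. Lemma 5, with $\mathcal I_1=\{0,e_p,\dots,(M-1)e_p\}$, would then give
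$$H_w\ge M\alpha T-(M^2+C_M)\eta T-M^2\log2>D'T,$$
which is a contradiction.

The $p$-coordinates of $E$ therefore lie in a union of fewer than $M$ intervals of length $2\sigma^\eta$. Lemma 7 gives $\mathrm{sd}(F_p^{(i)})\le\sigma^{2\alpha'}$ for some constant $\alpha'>0$. At most $J$ such steps reach every pair in $\mathcal A$. ∎

### C.3 Proof of Theorem 2(3)

Here $\Psi(q)\le\kappa T+C$. By (8) and (3), $R\le C$ and $\sum_\ell H_\ell\le\kappa T+C$. Write
$$v_\ell=\mathrm{sd}(F_\ell)=\sigma^{a_\ell},$$
omitting the case index when it is fixed. Lemma 1, inequality (2) and part 2 give $c\sigma^\kappa\le v_\ell\le\sigma^{\alpha}$ for a constant $\alpha>0$.

**Step 1: polynomial approximation.** We first show that $\|F_\ell-\mathbb EF_\ell\|_k\le C_k\sigma^\alpha$ for all $k$. This holds for the Gaussian variable $F_1$.

Suppose that it holds at $\ell-1$, and put $\mu_\ell=\mathbb EF_{\ell-1}$. Lemma 3 gives $\|F_\ell-f_\ell(\mu_\ell)\|_k\le C_k\sigma^\alpha$. The Gaussian variable $f_\ell(\mu_\ell)$ then has standard deviation at most $v_\ell+C\sigma^\alpha\le C\sigma^\alpha$. The bound at $\ell$ follows.

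Choose an integer $m$ with $m\alpha\ge\kappa+1$, and define
$$Q_1=F_1,\qquad Q_\ell=\sum_{j\le m}\partial_z^jf_\ell(\mu_\ell)\,(Q_{\ell-1}-\mu_\ell)^j/j!.$$
Each $Q_\ell$ is a polynomial of bounded degree in a finite Gaussian vector. Taylor's theorem, Hölder's inequality and induction give $\|F_\ell-Q_\ell\|_k\le C_k\sigma^{\kappa+1}$ for all $k$. In particular,
$$\|F_\ell-Q_\ell\|_2\le C\sigma v_\ell.$$

**Step 2: anti-concentration.** The Carbery–Wright inequality [20, Theorem 8] states the following. If $Q$ is a polynomial of degree at most $r$ in a Gaussian vector and $\|Q\|_2>0$, then
$$\mathbb P(|Q|\le\varepsilon\|Q\|_2)\le C_0\,r\,\varepsilon^{1/r}\qquad\text{for all }\varepsilon>0,$$
where $C_0$ is an absolute constant.

For real $t$ we have $\|Q_\ell-t\|_2\ge\mathrm{sd}(Q_\ell)\ge v_\ell/2$. Therefore
$$\sup_t\mathbb P(|F_\ell-t|\le\varepsilon v_\ell)\le C\varepsilon^c+C\sigma^2/\varepsilon^2.\tag{13}$$

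**Step 3: the cost in terms of marginal variances.** Take $\Omega_0$ and the sets $E_B$ from Appendix B.3. Now $\mathbb P(\Omega_0)\ge c$, all blocks are singletons, and the $E_B$ are bounded and separated by a constant.

By (2), $s_\ell^{(i)}\le Cv_\ell^{(i)}$ on a subset of $\Omega_0$ of probability at least $c/2$. Fix a sufficiently small constant $\varepsilon$. Let $\ell\ge2$, and let $P$ be monic of degree $k\le2$. Applying (13) to the real parts of its roots gives an outcome in that subset with $|P(F_{\ell-1}^{(i)})|\ge(\varepsilon v_{\ell-1}^{(i)})^k$.

Put $g(a,b)=\sum_{k=0}^2(a-kb)_+$. Apply Lemma 5 with the constant monomial at the first layer, and with the positive terms of $g$ at later layers. This yields
$$\sum_i\Big[a_1^{(i)}+\sum_{\ell=2}^Lg(a_\ell^{(i)},a_{\ell-1}^{(i)})\Big]\le\kappa+C/T.\tag{14}$$

**Step 4: stability of the minimiser.** Since $g(a,b)\ge\max\{2a-b,\,3a-3b\}$, for real $a,b$ and $1\le t\le3$ we have
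$$g(a,b)+tb\ge\frac{3+t}2\,a+\min\{t-1,\,3-t\}\,\Big|b-\frac a2\Big|.\tag{15}$$
Apply this successively with $t=c_\ell=3-2^{2-\ell}$, noting that $c_{\ell+1}=(3+c_\ell)/2$. Each bracket in (14) is at least
$$c_La_L^{(i)}+c\sum_{\ell=2}^{L-1}\big|a_\ell^{(i)}-a_{\ell+1}^{(i)}/2\big|.$$

By Corollary 1, $\kappa=nc_L$. Also $v_L^{(i)}\le R\sigma$, so $a_L^{(i)}\ge1-C/T$. Hence (14) forces $a_\ell^{(i)}=2^{\ell-L}+O(1/T)$ for $2\le\ell\le L$, which is the claim. ∎

## Appendix D. Kernel invariance and moving inducing locations

### D.1 Proof of Proposition 1

The evidence is a centred Gaussian density with variance $K_3(0,0)+\sigma^2$, so (6) holds with $|\mathcal O|=1$. On this collider DAG-SVI is the full Gaussian family.

Regard $f_3$ as a GP in the scalar $X=F_1+F_2$, with distinct inducing locations in that variable. Lemmas 1–3 and 5 then apply. Under $q$, the pair $(F_1,F_2)$ is Gaussian. Write $\mathrm{sd}(X)=\sigma^b$.

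With probability at least $1/2$, we have $|X|\le CR$ and $s_3(X)\le2R\sigma$. The Gaussian variable $X$ lies within $\sigma^b/8$ of any given complex number with probability at most $1/8$. Lemma 5, with degrees at most 2, therefore gives
$$H_3\ge g(1,b)\,T-C\log R.$$

Lemma 1 gives $H_1+H_2\ge-\log(s_1s_2)-C$. Under mean-field, $F_1$ and $F_2$ are independent, so $s_1s_2\le\sigma^{2b}$. In general,
$$s_1^2s_2^2\le\mathrm{Var}(F_1)\,\mathrm{Var}(F_2\mid F_1)=\det\mathrm{Cov}(F_1,X)\le CR^2\sigma^{2b}.$$
By (3), $\Psi(q)\ge(g(1,b)+tb)T-C$, with $t=2$ for mean-field and $t=1$ in general. By (15), these bounds are at least $\frac52T-C$ and $2T-C$ respectively.

For the upper bounds, place one inducing point at each of $x_1$ and $x_2$.

- For DAG-VI, take $F_1,F_2$ independent and centred, each with standard deviation $\sigma^{1/2}$. This costs $T+O(1)$.
- For DAG-SVI, take $F_1+F_2$ and $F_1-F_2$ independent and centred, with standard deviations $\sigma^{1/2}$ and 1. This costs $T/2+O(1)$.

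In both cases, use the construction of Appendix B.4 at node 3, with parent exponent $1/2$. It costs $\frac32T+O(1)$ and keeps the data term bounded. Subtracting $T$ as in (6) gives the two gaps. ∎

### D.2 Proof of Proposition 2

Let $\mathbf u_w$ be the realised inputs of the cases observed at $w$. The density of $q^\star$ with respect to the prior is
$$\prod_w\frac{\mathcal N(y_w;f_w(\mathbf u_w),\sigma^2I)}{\mathcal N(y_w;0,K_w(\mathbf u_w)+\sigma^2I)}.$$
Consequently,
$$\mathcal L(q^\star)=\sum_w\mathbb E_{q^\star}\log\mathcal N\big(y_w;0,K_w(\mathbf u_w)+\sigma^2I\big).$$
The root inputs are distinct, so (5) gives $K_w(\mathbf u_w)\succeq cI$. The quadratic forms in this expression are therefore bounded.

By Cauchy–Schwarz, the regression mean at an input $u$ has modulus at most $CK_w(u,u)^{1/2}$. The regression variance is at most $K_w(u,u)$. Since $K_w(u,u)\le C(1+|u|)^2$, induction along the DAG gives $\mathbb E_{q^\star}|F_w^{(i)}|^2\le C$.

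The expected log-determinants are thus bounded above, and $\mathcal L(q^\star)\ge-C$. As $\log p_\sigma(y)\le C$, the gap is bounded. ∎
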